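# Merging and Recalibrating Predictors without Calibration Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Refining a calibrated predictor improves the decisions made from it, including decisions under fairness constraints. This theory assumes exact calibration, while standard methods with $n$ labels have calibration error of order at least $n^{-1/2}$. We close this gap when calibration is measured as in Venn prediction, over the draw of both the sample and the individual. Any score that carries information about the outcome can be recalibrated with *exponentially small* error: $\Theta(\varepsilon^{-2}\log(1/\delta))$ labels are necessary and sufficient for error $\delta\le\varepsilon^2$, where $\varepsilon$ is the strength of the signal and also bounds the loss to every threshold decision-maker. Given one calibrated predictor, the error can be made *exactly zero*, and we determine how informative the result can be. In particular, any number of calibrated predictors can be merged into one exactly calibrated predictor that is within $\varepsilon$ of the best input for every threshold decision. This takes $O(\varepsilon^{-2}\log(1/\varepsilon))$ labels, which is optimal up to the logarithm even for two inputs.

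## 1 Introduction

Garg, Kim and Reingold [GKR19] trace much of the apparent cost of fairness to missing information. They show that refining a calibrated predictor improves utility, disparity and impact together. They also give an algorithm, `merge`, that combines two calibrated predictors into a calibrated refinement of both.

These guarantees need exact population statistics. When `merge` is run on a sample, it reports an empirical frequency for each combination of input scores. The output is no longer calibrated, so it fails the hypothesis of the theorems that motivated it. Moreover, the number of frequencies to estimate can be exponential in the number of predictors.

The loss of calibration looks unavoidable, since no finite sample determines a probability exactly. We show that it can be avoided, and that the resource needed is the information in the predictor itself.

**Our contributions.**

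- **Information makes calibration exponentially cheaper.** Suppose some threshold of a score has covariance at least $\varepsilon$ with the outcome. Then $O(\varepsilon^{-2}\log(1/\delta))$ labels reduce its calibration error to $\delta$, and no threshold decision loses more than $\varepsilon$. This bound is tight. Without information, $\Omega(\delta^{-2})$ labels are needed (Theorem 4.1).
- **Exact calibration transfers between predictors.** Given a calibrated predictor $z$, any other score can be made exactly calibrated from finitely many labels. Apart from a vanishing loss, the only price is that predictions stay between the extreme values of $z$. This price is unavoidable (Theorem 5.1 and Proposition 5.2).
- **Merging can be exact.** Any number of calibrated predictors can be merged with no calibration error and utility loss $\varepsilon$ from $\tilde\Theta(\varepsilon^{-2})$ labels (Theorem 5.3).

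### 1.1 Why does information help?

Suppose applicants form two classes, with repayment rates near $0.3$ and $0.7$. If we report the empirical rates, the reported value essentially identifies the class and misses its true rate by about $n^{-1/2}$. Averaging over samples does not help, because errors at different reported values do not cancel.

Instead, commit to reporting only $0.31$ and $0.69$. Send a small fraction of each class to the other score, so that the repayment rates at the two scores are exactly $0.31$ and $0.69$. The unknowns are now the two fractions. Calibration is *linear* in them, so overestimates and underestimates do cancel, and nearly unbiased estimates suffice. With only one class there would be nothing to mix.

There are three obstacles to making this general. The right fractions are nonlinear in the unknown rates, their estimates must be valid probabilities, and the number of scores must grow as $\varepsilon$ shrinks. We address them with a sequence of local corrections, each cancelling the measured bias left by the previous one.

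**A caution about the guarantee.** Our calibration error treats the sample as part of the predictor's randomness. Conditional on a fixed sample, error of order $n^{-1/2}$ is in general unavoidable, and we do not improve on it. The averaged notion has a direct operational meaning. If a lender on an i.i.d. stream always uses the latest $n$ labels, the calibration error of its track record converges almost surely to the quantity we bound, by the ergodic theorem.

**Organization.** Section 2 gives definitions. Section 3 constructs the local corrections, and Section 4 iterates them. Section 5 removes the remaining error and treats merging. Section 6 discusses consequences.

### 1.2 Related Works

Distribution-free recalibration by binning [KLM19, GPR20] needs at least order $\delta^{-2}$ labels for error $\delta$. The recent optimal rates for online recalibration [HTY26] and multicalibration [CLNR26] are also polynomial in $1/\delta$. Those works control the stronger, realized error. To our knowledge, no faster general rate was known for the averaged error. Venn and Venn–Abers predictors [VGS05, VP14] are exactly calibrated in the averaged sense, but they output two numbers, and the unseen label determines which one is calibrated. Our rules output one number.

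The closest work on merging is by Tang and Zhang [TZ26a, TZ26b], who study the calibrated refinements that can be constructed without outcomes. Theorem 5.3 shows that, in general, no label-free method can dominate all its inputs at once. Labels are unnecessary when the decision problem is fixed in advance [dOIL21]. If calibration is not required, approximate domination follows from omniprediction algorithms [OKK25, GT25], and we use their game as one step of our merge.

Several of our ideas have precedents. Forecasters can mispredict deliberately to cancel earlier errors [QV21]. Repeatedly correcting a correction underlies the iterated bootstrap [HM88] and feedback coding [SK66]. Exact sampling has been used to turn approximate incentive guarantees into exact ones [DHKN17].

## 2 Preliminaries

**Basic notation.** Examples $(x,y)\in\mathcal X\times\{0,1\}$ are drawn from $\mathcal D$, with $p^*(x)=\mathbb E[y\mid x]$. For a distribution $Q$ on examples, $\mu_Q=\mathbb E_Q[y]$. We identify a sample with its empirical distribution, and omit the subscript when $Q=\mathcal D$. We write $u^+=\max(u,0)$ and $u^-=\max(-u,0)$.

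A *score* or *predictor* is a function $\mathcal X\to[0,1]$ with finite range. None of our bounds depends on the size of the range. A randomized score is handled by appending its coins to $x$. A predictor $z$ is *calibrated* if $\mathbb E[y\mid z]=z$.

**Rules.** A *rule* with $n$ labels maps $n$ examples to a randomized predictor. We write $\rho$ for its prediction on a further example $(x,y)$. Unless stated otherwise, all examples are independent draws from $\mathcal D$.

**Definition 2.1 (Calibration error).** With expectations over the sample, the coins and $(x,y)$, let

$$\mathrm{bias}_v(\rho)=\mathbb E\big[(y-v)\mathbf 1\{\rho=v\}\big],\qquad \mathrm{Cal}(\rho)=\sum_v|\mathrm{bias}_v(\rho)|.$$

The rule is *exactly calibrated* if $\mathrm{Cal}(\rho)=0$.

Equivalently, $\mathrm{Cal}(\rho)=\mathbb E\,|\mathbb E[y\mid\rho]-\rho|$. As an intermediate device, we let a rule *abstain* on some samples. Those samples contribute nothing to any $\mathrm{bias}_v$.

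**Utility.** As in [GKR19], a lender with threshold $t\in[0,1]$ earns $y-t$ from each selected individual. Taking $\rho$ at face value earns
$$U_t(\rho)=\mathbb E[(y-t)\mathbf 1\{\rho>t\}].$$

Fix a score $q$, which need not be calibrated. A *test* is a nondecreasing function $h$ of $q(x)$ with values in $[0,1]$, that is, a mixture of threshold policies. Let

$$T_Q(\beta)=\max\{\mathbb E_Q[hy]:\mathbb E_Q[h]=\beta\},\qquad V_t(q)=\max_\beta\,\big(T(\beta)-t\beta\big).$$

Thus $V_t(q)$ is the utility of the best threshold on $q$. The curve $T$ is concave with slopes in $[0,1]$, so
$$T(\beta)=\min_{t\in[0,1]}\big(V_t(q)+t\beta\big).\tag{1}$$
We write $T^q$ when the score must be named. If $z$ is calibrated, then $U_t(z)=V_t(z)=\mathbb E(z-t)^+$.

**Definition 2.2 (Domination).** We say $\rho$ *$\varepsilon$-dominates* $q$ if $U_t(\rho)\ge V_t(q)-\varepsilon$ for all $t\in[0,1]$.

For calibrated predictors and $\varepsilon=0$, this is the refinement order of Blackwell and of DeGroot and Fienberg [Bla53, DF83]. By (1), domination gives $T^\rho\ge T^q-\varepsilon$ at every selection rate. Up to $\varepsilon$, this is the property from which [GKR19] derive their fairness guarantees.

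**Restricted ranges.** Fix $0\le a\le b\le1$. A calibrated predictor with values in $[a,b]$ has $T(\beta)\le b\beta$ and $T(\beta)\le\mu-a(1-\beta)$. We therefore define

$$\Lambda_Q(\beta)=\min\{T_Q(\beta),\ b\beta,\ \mu_Q-a(1-\beta)\},$$

$$V^{a,b}_t(q)=\max_\beta\big(\Lambda(\beta)-t\beta\big),\qquad \mathrm{adv}_Q=\max_\beta\big(\Lambda_Q(\beta)-\mu_Q\beta\big).$$

Passing from $T$ to $\Lambda$ pools the extreme scores until their rates lie in $[a,b]$. For $[a,b]=[0,1]$ nothing changes, and $\mathrm{adv}_{\mathcal D}$ is the *advantage*
$$\mathrm{adv}(q)=\max_h\mathrm{Cov}(h,y).$$
For calibrated $z$ this equals $\frac12\mathbb E|z-\mu|$. It is positive exactly when $z$ has more information content, in the sense of [GKR19], than the constant predictor.

**Sampling error.** Let $\|P-Q\|$ be the maximum of $|\mathbb E_P[h(y-t)]-\mathbb E_Q[h(y-t)]|$ over tests $h$ and $t\in[0,1]$. By (1),
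$$|\mu_P-\mu_Q|\le\|P-Q\|\quad\text{and}\quad|\Lambda_P(\beta)-\Lambda_Q(\beta)|\le\|P-Q\|.\tag{2}$$

**Lemma 2.3.** There is a universal constant $C$ with the following property. Let $M_1,\dots,M_s$ be disjoint batches of $N$ examples, drawn either independently from $Q$ or without replacement from a finite population $Q$. Then $Z=\frac1s\sum_i\|M_i-Q\|$ satisfies
$$(\mathbb E Z^p)^{1/p}\le C\big(1+\sqrt{p/s}\big)/\sqrt N\qquad\text{for all }p\ge1.$$

*Proof.* By linearity in $h$ and in $t$, $\|M_i-Q\|$ is the largest discrepancy on a set $\{q>\theta,\ y=c\}$. For independent draws, its mean is $O(N^{-1/2})$ by the Dvoretzky–Kiefer–Wolfowitz inequality. Sampling without replacement cannot increase the mean of a convex function of the sample sum ([Hoe63]; see [GN10] for vectors). So $\mathbb EZ=O(N^{-1/2})$ in both cases.

Reveal the $sN$ draws in order. Two outcomes of a draw can be coupled, by a swap, so that the final sequences differ in at most two positions. Each position changes $Z$ by at most $1/(sN)$. By Azuma's inequality, $Z-\mathbb EZ$ is sub-Gaussian with variance proxy $O(1/(sN))$, which gives the moment bound. ∎

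## 3 Steering the bias of a predictor

Given values $v_1,\dots,v_m$, a *kernel* $K$ reports $v_j$ with probability $K(j\mid x)$. Its bias vector under $Q$ is
$$B_Q(K)_j=\mathbb E_Q[K(j\mid x)(y-v_j)].$$
This is linear in $K$, and we also apply it to signed combinations of kernels.

The next lemma says that an informative score lets us prescribe the bias at all values simultaneously. Each correction only mixes neighboring values, so the costs to a lender do not add up.

**Lemma 3.1 (Steering).** Suppose $\mathrm{adv}_P>2\eta>0$. From $P$ one can construct $m\le1/\eta$ values in $[a+\eta/4,\ b-\eta/4]$, and a kernel $K^e$ for each $e\in[-\eta/8,\eta/8]^m$, such that for every $Q$:

1. $B_P(K^e)=e$.
2. $\|B_Q(K^e)-B_P(K^e)\|_\infty\le4\|Q-P\|$.
3. For every $t$, the face-value utility of $K^e$ under $Q$ is at least $\max_\beta(\Lambda_Q(\beta)-t\beta)-3\eta-2\|Q-P\|$.

*Proof.* Positive advantage implies $a<\mu_P<b$. Hence $\Lambda_P$ is concave, runs from $(0,0)$ to $(1,\mu_P)$, and has slopes in $[a,b]$.

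*Nested tests.* There are tests $h_\beta$, increasing in $\beta$ from $h_0\equiv0$ to $h_1\equiv1$, with $\mathbb E_P[h_\beta]=\beta$ and $\mathbb E_P[h_\beta y]=\Lambda_P(\beta)$. To see this, first trace $T_P$ by interpolating between the threshold policies at its vertices. The two lines in the definition of $\Lambda_P$ cut off an initial arc and a final arc of $T_P$. If the arcs do not overlap, interpolate along the two chords. If they overlap, $\Lambda_P$ has a single interior vertex, lying between $T_P$ and the line $\mu_P\beta$. Attain that vertex by mixing the test for $T_P$ with a constant test, and interpolate.

*Blocks.* Call the largest height of $\Lambda_P$ above its chord on an interval the *sag* of that interval. Sag is continuous in the endpoints and monotone under inclusion. Starting from the left, cut off intervals of sag exactly $\eta$ until the remainder has sag less than $\eta$. Each has length at least $\eta$, so this terminates.

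The *height* of an interior cut is the height of $\Lambda_P$ there above the chord joining the two neighboring cuts, counting $0$ and $1$ as cuts. If the cut preceding the remainder has height less than $\eta$, delete it. The combined interval then has sag in $[\eta,2\eta]$.

Every remaining interior cut has height at least $\eta$. It suffices to check a cut between two intervals of sag at least $\eta$. Subtract the chord over their union. The resulting concave function is nonnegative and is monotone on one of the two intervals. The sag of that interval is therefore at most the height of the cut.

We obtain cuts $0=\beta_0<\dots<\beta_m=1$ with every sag at most $2\eta$. Since $\mathrm{adv}_P>2\eta$, we have $m\ge2$. Put $x$ in block $j$ with probability $g_j=h_{\beta_j}-h_{\beta_{j-1}}$. Under $P$, let block $j$ have mass $\pi_j$ and outcome rate $c_j$. The height of cut $j$ is $\frac{\pi_j\pi_{j+1}}{\pi_j+\pi_{j+1}}(c_j-c_{j+1})$, so
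$$\min(\pi_j,\pi_{j+1})\,(c_j-c_{j+1})\ge\eta.\tag{3}$$
In particular, $m\le1/\eta$.

*Values and kernels.* Set
$$v_1=c_1-\frac{\eta}{4\pi_1},\qquad v_m=c_m+\frac{\eta}{4\pi_m},\qquad v_j=c_j\ \text{ otherwise}.$$
By (3) these are strictly decreasing, and they lie in the stated range.

For $u\in[-1,1]^m$, give the value $v_j$ to a fraction $u_j^+/2$ of block $j-1$ and a fraction $u_j^-/2$ of block $j+1$, ignoring blocks that do not exist. Everyone not reassigned gets the value of their own block.

We claim that the bias at $v_j$ under $P$ is at least $\eta/8$ when $u_j=1$ and at most $-\eta/8$ when $u_j=-1$, whatever the other coordinates are. For interior $j$, block $j$ contributes no bias, and the claim follows from (3). For $j=1$, at least half of block 1 stays, contributing between $\eta/8$ and $\eta/4$. When $u_1=-1$, block 2 contributes
$$-\tfrac12\pi_2(v_1-c_2)\le-\tfrac38\pi_2(c_1-c_2)\le-\tfrac38\eta.$$
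The case $j=m$ is symmetric.

The bias is continuous in $u$. By the Poincaré–Miranda theorem, it therefore attains every $e\in[-\eta/8,\eta/8]^m$. Let $K^e$ be a corresponding kernel, which gives item 1. It is easy to compute: each interior $u_j$ is determined by $e_j$, and then $u_1^-$ and $u_m^+$ solve two linear equations.

*Stability.* The function $K^e(j\mid\cdot)$ is a nonnegative combination of $g_{j-1},g_j,g_{j+1}$ with total weight at most 2. Each $g_i$ is a difference of two tests. This gives item 2.

*Utility.* Suppose exactly $j$ values exceed $t$. The lender selects with probability
$$F=h_{\beta_j}-\phi g_j+\phi' g_{j+1},$$
where $\phi=u_{j+1}^+/2$ and $\phi'=u_j^-/2$, and both corrections are absent if $j\in\{0,m\}$. This is a convex combination of tests, so it is a test.

Under $P$, the first correction costs $\phi\pi_j(c_j-t)\le\phi\pi_j(c_j-v_{j+1})$. If $\phi>0$, the right side equals $e_{j+1}$ minus the contribution of block $j+1$ to its own value. It is thus at most $3\eta/8$. Likewise, the second correction costs at most $3\eta/8$.

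The test $h_{\beta_j}$ selects the best set of blocks unless $t$ lies between $v_i$ and $c_i$ for $i=1$ or $i=m$. That error costs at most $\eta/4$. Restricting to whole blocks costs at most the largest sag, $2\eta$. Altogether,
$$\mathbb E_P[F(y-t)]\ge\max_\beta(\Lambda_P(\beta)-t\beta)-3\eta.$$
Replacing $P$ by $Q$ changes each side by at most $\|Q-P\|$. ∎

## 4 The value of information in calibration

**Theorem 4.1.** Let $0<\varepsilon\le1/20$ and $0<\delta\le1/2$.

1. For every score $q$, there is a rule with $O(\varepsilon^{-2}\log(1/\delta))$ labels such that $\mathrm{Cal}(\rho)\le\delta$ whenever $\mathrm{adv}(q)\ge\varepsilon$. Moreover, with probability at least $1-\delta$ over the sample, the predictor it produces $\varepsilon$-dominates $q$.
2. If $\delta\le\varepsilon^2$, the calibration guarantee alone requires $\Omega(\varepsilon^{-2}\log(1/\delta))$ labels, even for a two-valued $q$.
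3. Every rule with $n$ labels has $\mathrm{Cal}(\rho)=\Omega(n^{-1/2})$ on some distribution with constant $p^*$.

We prove a stronger form of the upper bound. Its first item holds for all exchangeable data, which is the key to exactness in Section 5.

**Proposition 4.2.** Fix $q$, $a\le b$ and $\varepsilon,\delta\in(0,1/2]$, and let $\eta=\varepsilon/5$. Algorithm 1 uses $n=O(\varepsilon^{-2}\log(1/\delta))$ labels, and either abstains or predicts in $[a+\eta/4,\ b-\eta/4]$.

1. If the $n+1$ examples are exchangeable, then $\mathrm{Cal}(\rho)\le\delta$.
2. If they are i.i.d., then with probability at least $1-\delta$ one of the following holds: the rule produces a predictor with utility at least $V^{a,b}_t(q)-\varepsilon$ for all $t$, or it abstains and $\mathrm{adv}_{\mathcal D}<\varepsilon$.

> **Algorithm 1: `recalibrate`$(q)$**
>
> Let $R=\lceil\log_2(4/\delta)\rceil$ and $N=\lceil(1536\,C/\eta)^2\rceil$. Split the sample into a pilot $P$ and a main part $M$, each of size $RN$.
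>
> 1. If $\mathrm{adv}_P\le2\eta$, abstain. Otherwise apply Lemma 3.1 to $P$.
> 2. For each ordering of $M$, split $M$ into consecutive batches $M_1,\dots,M_R$ of size $N$. Set $\Delta_0=K^0$, and for $s=1,\dots,R$ set
> $$d_s=B_{M_s}(\Delta_{s-1})-B_P(\Delta_{s-1}),\qquad w_s=\frac{8\|d_s\|_\infty}{\eta},\qquad \Delta_s=w_s\big(K^{-d_s/w_s}-K^0\big),$$
> with $\Delta_s=0$ if $w_s=0$.
> 3. Let $\bar K$ and $\bar w$ be the averages over orderings of $\sum_{s=0}^{R-1}\Delta_s$ and $\sum_{s=1}^{R-1}w_s$.
> 4. If $\bar w\le1$, predict with $\bar K$. Otherwise abstain.

When $\bar w\le1$, $\bar K$ is a convex combination of kernels $K^e$, so it is a valid predictor. Because we average over orderings, each batch only needs to be accurate in expectation. This is why $N$ does not depend on $\delta$.

**Proofs.**

*Proof of Proposition 4.2.* Set all $w_s=0$ if the rule abstains in step 1.

*The biases telescope.* By construction, $B_P(\Delta_0)=0$ and $B_P(\Delta_s)=-d_s$ for $s\ge1$. Therefore
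$$\sum_{s=0}^{R-1}B_{M_{s+1}}(\Delta_s)=d_1+\sum_{s=1}^{R-1}(d_{s+1}-d_s)=d_R.\tag{4}$$

Condition on a pilot that passes step 1. This fixes the values $v_j$, and the other examples remain exchangeable. The correction $\Delta_s$ depends only on $P,M_1,\dots,M_s$. So it has the same joint law with the new example $(x,y)$ as with any member of $M_{s+1}$. Taking expectations in (4) and averaging over orderings gives
$$\mathbb E[B_{(x,y)}(\bar K)\mid P]=\mathbb E[d_R\mid P].$$

The rule's actual bias omits the event $\bar w>1$. On that event,
$$\|B_{(x,y)}(\bar K)\|_1\le\sum_j|\bar K(j\mid x)|\le1+2\bar w\le3\bar w.$$
Also $\|d_R\|_1\le m\eta w_R/8\le w_R$. Averaging over $P$,
$$\mathrm{Cal}(\rho)\le\mathbb E[w_R]+3\,\mathbb E\big[\bar w\,\mathbf 1\{\bar w>1\}\big].\tag{5}$$

*The corrections contract.* Let $\xi_i=\frac{64}\eta\|M_i-P\|$. Item 2 of Lemma 3.1 gives $w_1\le\xi_1$ and $w_{s+1}\le w_s\xi_{s+1}$. By the AM–GM and triangle inequalities,
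$$w_s\le\prod_{i\le s}\xi_i\le\left(\frac{64}{\eta}\Big(\|M-P\|+\frac1s\sum_{i\le s}\|M_i-M\|\Big)\right)^s.$$

Fix $P$ and the multiset $M$. Under a random ordering, the batches are drawn without replacement from $M$. By Lemma 2.3 with $p=s$ and Minkowski's inequality, the average of $w_s$ over orderings is at most $\zeta^s$, where
$$\zeta=\frac{64}\eta\Big(\|M-P\|+\frac{2C}{\sqrt N}\Big).$$

Now condition only on the multiset of all $n+1$ examples. Each of $P$ and $M$ is a sample of size $RN$ from it, without replacement. Applying Lemma 2.3 to each, with $s=1$ and $p=R$, gives
$$(\mathbb E\,\zeta^R)^{1/R}\le\frac{64}\eta\cdot\frac{6C}{\sqrt N}\le\frac14.$$

Hence $\mathbb E[w_R]\le4^{-R}$. If $\bar w>1$, then $\zeta>1/2$, and so
$$\bar w\le\sum_{s=1}^{R-1}2^{-s}(2\zeta)^s\le(2\zeta)^R.$$
It follows that
$$\Pr[\bar w>1]\le\mathbb E[\bar w\mathbf 1\{\bar w>1\}]\le2^{-R}.$$
By (5), $\mathrm{Cal}(\rho)\le4\cdot2^{-R}\le\delta$.

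*Utility.* For i.i.d. data, Lemma 2.3 and Markov's inequality for the $R$-th moment give $\Pr[\|P-\mathcal D\|>\eta]\le2^{-R}$. So with probability at least $1-\delta$, both $\|P-\mathcal D\|\le\eta$ and $\bar w\le1$. If the rule then predicts, it uses a mixture of kernels $K^e$, each losing at most $5\eta=\varepsilon$ by Lemma 3.1. If it abstains, then $\mathrm{adv}_P\le2\eta$, and (2) gives $\mathrm{adv}_{\mathcal D}\le4\eta<\varepsilon$. ∎

*Proof of Theorem 4.1.* For item 1, apply Proposition 4.2 with $[a,b]=[0,1]$ and $\delta/2$. Report $1/2$ on abstention, which has probability at most $\delta/2$.

For item 2, let $x$ be uniform on $\{\pm1\}$ and $q=(1+x)/2$. Consider
$$p_0^*=\tfrac12-3\varepsilon+2\varepsilon x,\qquad p_1^*=\tfrac12+3\varepsilon+2\varepsilon x.$$
Both give $\mathrm{adv}(q)=\varepsilon$. Since $p_0^*\le\frac12-\varepsilon$, the calibration error in the first case is at least $\varepsilon\Pr_0[\rho\ge\frac12]$. In the second case it is at least $\varepsilon\Pr_1[\rho<\frac12]$.

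The KL divergence per example is $O(\varepsilon^2)$. By the Bretagnolle–Huber inequality, the two probabilities sum to at least $\frac12e^{-O(n\varepsilon^2)}$. So in one of the two cases,
$$\mathrm{Cal}(\rho)\ge\tfrac{\varepsilon}{4}\,e^{-O(n\varepsilon^2)}.\tag{6}$$
Item 2 follows because $\varepsilon/(4\delta)\ge\delta^{-1/4}$.

For item 3, the same argument proves (6) for the constants $p^*=\frac12\pm\varepsilon$. Take $\varepsilon=1/(20\sqrt n)$. ∎

## 5 A mechanism for exact merging

By (6), information alone cannot bring the error to zero. A calibrated predictor can.

**Theorem 5.1.** Fix a score $q$, predictors $z_-$ and $z_+$ (possibly equal), numbers $a\le b$, and $\varepsilon,\kappa\in(0,1/2)$. There is a rule with $O(\varepsilon^{-2}\log\frac1{\varepsilon\kappa})$ labels and $O(\kappa^{-1}\log\frac1\varepsilon)$ unlabeled examples such that, for every $\mathcal D$ on which $z_-$ and $z_+$ are calibrated:

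1. The rule is exactly calibrated.
2. If $\Pr[z_-\le a]\ge\kappa$ and $\Pr[z_+\ge b]\ge\kappa$, then $U_t(\rho)\ge V_t^{a,b}(q)-\varepsilon$ for all $t$.

The calibrated inputs can be far less informative than $q$. They only need to make a few predictions as extreme as $a$ and $b$. The restriction to this range is necessary.

**Proposition 5.2.** Fix the distribution of $x$, and let $a$ and $b$ be the extreme values that $z$ takes with positive probability. Suppose a rule is exactly calibrated whenever $z$ is calibrated. Then on all such distributions $\rho\in[a,b]$ almost surely, and $U_t(\rho)\le V_t^{a,b}(p^*)$ for all $t$.

If $\mathbb E|q-p^*|\le\varepsilon$, then $V_t(q)\ge V_t(p^*)-\varepsilon$. So Theorem 5.1, applied to any consistent estimate of $p^*$ from a separate sample, approaches this upper bound. Thus $V^{a,b}_t(p^*)$ is precisely the limit of exactly calibrated learning from $z$.

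Dominating a collection of calibrated predictors never requires leaving their joint range. This gives our result on merging.

**Theorem 5.3.** Given calibrated predictors $z_1,\dots,z_k$ and their score distributions, there is an exactly calibrated rule with $O(\varepsilon^{-2}\log(1/\varepsilon))$ labels that $\varepsilon$-dominates every $z_i$. The bound does not depend on $k$ or on the predictors.

Conversely, for $\varepsilon\le1/288$, there are two binary predictors for which $\varepsilon$-domination requires $\Omega(\varepsilon^{-2})$ labels. This holds even if the distribution of $x$ is known and the output need not be calibrated.

**Proofs.**

*Proof of Theorem 5.1.* We prove the result with loss $5\varepsilon$, which suffices after rescaling. Let $\rho_0$ be Algorithm 1 with $\eta=\varepsilon/5$ and $\delta=\varepsilon\eta\kappa/16$, using $n$ labels. We need three ingredients.

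*An unbiased estimate that is always small.* Take $n+1$ labeled examples and regard them as fixed. Order them at random, run $\rho_0$ on the first $n$, and predict on the last. Let $A_v$ be the bias at $v$ in this experiment.

A random ordering of any fixed sample is exchangeable. So Proposition 4.2 gives
$$\sum_v|A_v|\le\delta\quad\text{for every sample.}$$
When the sample is i.i.d., $\mathbb E[A_v]=\mathrm{bias}_v(\rho_0)$.

*Predictors with bias at one value.* Let $\pi_+=\Pr[z_+\ge b]$ and $\pi_-=\Pr[z_-\le a]$. For $v\in[a+\eta/4,\ b-\eta/4]$, define a predictor $r_v^+$ as follows. When $z_+(x)\ge b$, report $v$ with probability $\frac{\eta/4}{z_+(x)-v}\le1$. In all other cases, report $z_+(x)$.

The switch depends on $x$ only through the calibrated predictor $z_+$. Hence $r_v^+$ has bias $\eta\pi_+/4$ at $v$ and zero elsewhere. Symmetrically, $z_-$ gives a predictor $r_v^-$ with bias $-\eta\pi_-/4$ at $v$ and zero elsewhere.

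*Dividing by unknown masses.* Draw $N'=\lceil8\kappa^{-1}\ln(1/\varepsilon)\rceil$ unlabeled examples. Let $H$ count those with $z_+\ge b$, and let $H'$ be the count among the first $N'-1$. Put
$$I_+=\mathbf 1\{H\ge\kappa N'/2\},\qquad G_+=\frac{N'}{H'+1}\,\mathbf 1\{H'+1\ge\kappa N'/2\}\le\frac2\kappa.$$
For $j\ge1$ we have $\pi_+\Pr[H'=j-1]\,N'/j=\Pr[H=j]$. Summing over $j\ge\kappa N'/2$ gives $\pi_+\mathbb E[G_+]=\mathbb E[I_+]$. Define $I_-$ and $G_-$ in the same way from an independent batch.

> **Algorithm 2: `settle`$(q,z_-,z_+)$**
>
> Let $c=4(1-\varepsilon)/(\varepsilon\eta)$.
>
> - With probability $1-\varepsilon$: use $\rho_0$ if $I_+I_-=1$ and $\rho_0$ does not abstain. Otherwise use $z_+$.
> - With probability $\varepsilon$: use $r_v^+$ with probability $cA_v^-G_+I_-$ and $r_v^-$ with probability $cA_v^+G_-I_+$, for each $v$. Use $z_+$ with the remaining probability.

The probabilities given to the predictors $r_v^\pm$ sum to at most $2c\delta/\kappa\le1/2$ on every sample, so the rule is well defined. The choice of predictor is independent of $(x,y)$, and $z_+$ contributes no bias. By independence of the three batches,

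$$\mathrm{bias}_v(\rho)=(1-\varepsilon)\,\mathbb E[I_+]\,\mathbb E[I_-]\,\Big(\mathrm{bias}_v(\rho_0)+\mathbb E[A_v^-]-\mathbb E[A_v^+]\Big)=0.$$

For item 2, a Chernoff bound gives $\Pr[I_\pm=0]\le\varepsilon$. So with probability at least $1-4\varepsilon$, the first branch is taken, $I_+I_-=1$, and the conclusion of Proposition 4.2(2) holds. If $\rho_0$ then predicts, it loses at most $\varepsilon$. If it abstains, then $\mathrm{adv}_{\mathcal D}<\varepsilon$, so
$$V_t^{a,b}(q)\le(\mu-t)^++\varepsilon\le U_t(z_+)+\varepsilon.$$
In all other cases the loss is at most $\mathbb E|y-t|\le1$. ∎

*Proof of Proposition 5.2.* Let $\mathcal D_0$ have the given marginal and $p^*=z$. Under $\mathcal D_0$, exact calibration gives $\rho=\mathbb E[z(x)\mid\rho]\in[a,b]$ almost surely.

Any $\mathcal D$ with this marginal on which $z$ is calibrated is absolutely continuous with respect to $\mathcal D_0$. Indeed, $\mathcal D_0$ excludes a label only where $z\in\{0,1\}$, and calibration excludes it there too. So $\rho\in[a,b]$ almost surely under $\mathcal D$.

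Let $\beta=\Pr[\rho>t]$. By calibration, $\mathbb E[y\mathbf 1\{\rho>t\}]$ is at most both $b\beta$ and $\mu-a(1-\beta)$. It is also at most $T^{p^*}(\beta)$, since ranking by $p^*$ is optimal. ∎

*Proof of Theorem 5.3.* For the upper bound, we obtain loss $4\varepsilon$ and rescale.

*Forming a single score.* This step is the game used in [OKK25, GT25]. Let $J=\lceil1/\varepsilon\rceil$ and $t_j=j/J$ for $0\le j\le J$. For each $j$, the score distributions identify an input $z_i$ maximizing $\mathbb E(z_i-t_j)^+$. Let $f_j=\mathbf 1\{z_i>t_j\}$ for that input. These policies need not be nested.

Given positive weights $\theta_j$, define $\tilde f_j(x)\in[0,1]$ by filling the lowest indices first until
$$\sum_j\theta_j\tilde f_j(x)=\sum_j\theta_jf_j(x).$$
Then $\tilde f_j$ is nonincreasing in $j$. Since weight only moves to lower thresholds,
$$\sum_j\theta_j\,(\tilde f_j(x)-f_j(x))(y-t_j)\ge0\qquad\text{for all }(x,y).$$

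Run exponential weights over $j$ on $O(\varepsilon^{-2}\log(1/\varepsilon))$ examples, with losses $(\tilde f_j-f_j)(y-t_j)$. The regret bound shows that each index has average loss at least $-\varepsilon/2$. Let $\bar f_j$ be the average of $\tilde f_j$ over the rounds. By Azuma's inequality, with probability at least $1-\varepsilon$,
$$\mathbb E[(\bar f_j-f_j)(y-t_j)]\ge-\varepsilon\qquad\text{for all }j.$$

For a uniform coin $u\in[0,1]$, let $q(x,u)$ be the fraction of indices with $\bar f_j(x)\ge u$. Each $\bar f_j$ is realized by a threshold on $q$. Since $V_t$ is nonincreasing and 1-Lipschitz in $t$, we get $V_t(q)\ge V_t(z_i)-2\varepsilon$ for all $t$ and $i$. By (1), $T^q\ge T^{z_i}-2\varepsilon$.

*Making it exact.* Let $b$ be the largest number such that some input $z_+$ has $\Pr[z_+\ge b]\ge\varepsilon$. Let $a$ be the smallest number such that some input $z_-$ has $\Pr[z_-\le a]\ge\varepsilon$. For $\varepsilon<1/2$, we have $a\le b$. Every input has mass less than $\varepsilon$ on each side of $[a,b]$, so
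$$T^{z_i}(\beta)\le\min\{b\beta,\ \mu-a(1-\beta)\}+\varepsilon.$$
Hence $V^{a,b}_t(q)\ge V_t(z_i)-2\varepsilon$. Now apply Theorem 5.1 with $\kappa=\varepsilon$ on fresh examples. The output is exactly calibrated conditional on any $q$, and therefore also unconditionally. The total loss is at most $4\varepsilon$.

*Lower bound.* Let $\gamma=8\varepsilon$. Consider four individuals, where an entry $s$ in the last four rows stands for $\frac12+\gamma s$.

| $x$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| mass | 1/16 | 3/16 | 3/16 | 9/16 |
| $z_1$ | 3 | 3 | −1 | −1 |
| $z_2$ | −3 | 1 | −3 | 1 |
| $p_0^*$ | 9 | 1 | −7 | 1 |
| $p_1^*$ | −9 | 7 | −1 | −1 |

Both predictors are calibrated under both choices of $p^*$.

Under $p_0^*$ with $t=\frac12+\gamma$,
$$V_t(z_1)=\tfrac\gamma2,\qquad U_t(\rho)\le\tfrac\gamma2\Pr[\rho>t\mid x=1].$$
Under $p_1^*$ with $t=\frac12-\gamma$,
$$V_t(z_2)=\tfrac{3\gamma}2,\qquad U_t(\rho)\le\tfrac{3\gamma}2-\tfrac\gamma2\Pr[\rho>t\mid x=1].$$

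Domination therefore forces $\Pr[\rho>\frac12\mid x=1]$ to be at least $3/4$ in the first case and at most $1/4$ in the second. The KL divergence per example is $O(\gamma^2)$, so Pinsker's inequality gives $n=\Omega(\varepsilon^{-2})$. ∎

**Interpreting the refinement.** The definition in [GKR19] asks for more than domination, namely $\mathbb E[\rho\mid z_i]=z_i$. No finite-sample rule can always combine this with exact calibration.

To see this, let $s_1,s_2$ be independent uniform signs and $z_i=\frac12+\frac{s_i}8$. Both are calibrated under $p^*=\frac12+\frac18(s_1+s_2\pm s_1s_2)$. One choice of sign gives $p^*\le5/8$ and the other gives $p^*\ge3/8$. As in Proposition 5.2, exact calibration under both confines $\rho$ to $[3/8,5/8]$. The stronger condition would then force $\rho=z_1$ and $\rho=z_2$, which is impossible.

**Implementing the rules efficiently.** Both algorithms average over all orderings. They can be made to run in expected polynomial time at the cost of one more logarithmic factor in labels.

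In Algorithm 1, use a single ordering and $R$ batches of size $RN$. Let $\sigma$ be the first $s$ with $w_1+\dots+w_s>1$, or $R$ if there is none. Predict with $\sum_{s<\sigma}\Delta_s$, which is always a mixture of kernels $K^e$. The event $s<\sigma$ is determined by $P,M_1,\dots,M_s$. So the telescoping argument shows that $d_\sigma$ is an unbiased estimate of the bias, where we set $d_\sigma=0$ on abstention.

We always have $\|d_\sigma\|_1\le4$. For exchangeable data, Lemma 2.3 shows that all $\xi_i\le1/2$ except with probability $R2^{-R}$. In that case $\sigma=R$ and $\|d_R\|_1\le2^{-R}$. Hence
$$\mathbb E\|d_\sigma\|_1\le(4R+1)2^{-R},$$
which is at most $\delta$ for a suitable $R=O(\log(1/\delta))$.

In Algorithm 2, replace $A_v^\pm$ by the averages of $(d_\sigma)_v^\pm$ over orderings of the whole sample. Their difference is still unbiased and their total $S$ is still at most $\delta$, which is all the proof used.

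These averages need not be computed. Let a *trial* draw an ordering and return $(v,\pm)$ with probability $(d_\sigma)_v^\pm/4$, failing otherwise. Put $\Gamma=2c/\kappa$, so that $\Gamma S\le1/2$. For known $\lambda>1$ and unknown $p\le1/(2\lambda)$, a coin of bias $\lambda p$ can be simulated exactly from $O(\lambda)$ expected flips of a coin of bias $p$ [Hub16]. So $O(\Gamma)$ expected trials give a coin of bias $\Gamma S$. On heads, repeat trials until one succeeds, which adds at most $4\Gamma$ trials in expectation. This returns $(v,\pm)$ with probability exactly $\Gamma A_v^\pm$. Keeping it with probability $\kappa G_\mp I_\pm/2$ implements the second branch.

## 6 Discussion

**Fair selection.** Applying Theorem 5.3 separately within disjoint protected groups gives a predictor that is exactly calibrated on each group. At any selection rate in any group, its true-positive mass is at least that of the best input minus $\varepsilon$. The same therefore holds for the lender's utility and for the impact on the group. Theorem 4.1 adds a further cost of information disparity: in the worst case, a group with smaller advantage needs quadratically more labels to reach the same small calibration error.

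**Changing environments.** Garg, Kim and Reingold ask how to maintain calibration efficiently when $p^*$ changes. Theorem 4.1 answers this for exogenous drift. Suppose examples are independent, consecutive distributions differ by at most $\tau$ in total variation, and $\mathrm{adv}(q)\ge\varepsilon$ throughout. Apply the theorem with $\delta=\tau$ to the latest $n$ examples. Their joint law is within $n^2\tau$ of an i.i.d. sample from the current distribution. The calibration error at each step is therefore $O(\varepsilon^{-4}\,\tau\log^2(1/\tau))$, which is nearly linear in the drift.

**Overlapping subpopulations.** Our rules can be run on every pattern of group memberships, but there may be exponentially many patterns. We leave open when multicalibration error $\delta$ is attainable with a number of labels polynomial in the number of groups and in $\log(1/\delta)$. We also leave open the logarithmic gap in Theorem 5.3.

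## References

- [Bla53] D. Blackwell. Equivalent comparisons of experiments. *Ann. Math. Statist.*, 1953.
- [CLNR26] N. Collina, J. Lu, G. Noarov, A. Roth. The sample complexity of multicalibration. arXiv:2604.21923.
- [DF83] M. DeGroot, S. Fienberg. The comparison and evaluation of forecasters. *The Statistician*, 1983.
- [DHKN17] S. Dughmi, J. Hartline, R. Kleinberg, R. Niazadeh. Bernoulli factories and black-box reductions in mechanism design. *STOC*, 2017.
- [dOIL21] H. de Oliveira, Y. Ishii, X. Lin. Robust merging of information. *EC*, 2021.
- [GKR19] S. Garg, M. P. Kim, O. Reingold. Tracking and improving information in the service of fairness. *EC*, 2019.
- [GN10] D. Gross, V. Nesme. Note on sampling without replacing from a finite collection of matrices. arXiv:1001.2738.
- [GPR20] C. Gupta, A. Podkopaev, A. Ramdas. Distribution-free binary classification: prediction sets, confidence intervals and calibration. *NeurIPS*, 2020.
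- [GT25] I. Gibbs, R. Tibshirani. Sample-efficient omniprediction for proper losses. arXiv:2510.12769.
- [HM88] P. Hall, M. Martin. On bootstrap resampling and iteration. *Biometrika*, 1988.
- [Hoe63] W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 1963.
- [HTY26] L. Hu, K. Tian, C. Yang. Optimal recalibration of an online predictor. arXiv:2607.19689.
- [Hub16] M. Huber. Nearly optimal Bernoulli factories for linear functions. *Combin. Probab. Comput.*, 2016.
- [KLM19] A. Kumar, P. Liang, T. Ma. Verified uncertainty calibration. *NeurIPS*, 2019.
- [OKK25] P. Okoroafor, R. Kleinberg, M. P. Kim. Near-optimal algorithms for omniprediction. *FOCS*, 2025.
- [QV21] M. Qiao, G. Valiant. Stronger calibration lower bounds via sidestepping. *STOC*, 2021.
- [SK66] J. Schalkwijk, T. Kailath. A coding scheme for additive noise channels with feedback, I. *IEEE Trans. Inform. Theory*, 1966.
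- [TZ26a] W. Tang, H. Zhang. Algorithmic expert aggregation. arXiv:2607.08744.
- [TZ26b] W. Tang, H. Zhang. Refinement as a service: algorithmic predictor refinement. arXiv:2610.11415.
- [VGS05] V. Vovk, A. Gammerman, G. Shafer. *Algorithmic Learning in a Random World*. Springer, 2005.
- [VP14] V. Vovk, I. Petej. Venn–Abers predictors. *UAI*, 2014.
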